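\documentclass[preprint,12pt,a4paper]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathcal{R}}

\begin{document}
\begin{frontmatter}

\title{Without Excluded Middle, the Hierarchy of $\omega$-Regular Properties over a Finite De Morgan Algebra Is Infinite and Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $\omega$-regular properties of traces whose atomic propositions take values in a finite De Morgan algebra $l$. The level of a property counts the alternating layers of countable joins and meets needed to build it from finite expressions in $\wedge,\vee,\neg$ and constants. In classical logic, McNaughton's theorem stops this hierarchy at the finite combinations of persistence and dual-persistence properties. We prove that this normal form holds over $l$ if and only if $l$ satisfies the law of excluded middle.

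For every other $l$, including Kleene's three-valued logic, each finite level contains new $\omega$-regular properties. For B\"uchi automata with $n\geq2$ states, whose transitions and acceptance are given by formulas, the worst-case level is exactly $2n-1$. Arbitrarily high levels are already reached by extensions of monotone LTL properties that classically need only one Streett pair. Membership in the first two levels is decidable. Membership in any level from the third on is undecidable, and so is the existence of the normal form. The same holds for negation-free definitions of classical monotone $\omega$-regular languages. Finally, adding the residual implication as a connective restores the normal form for every finite $l$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Much of the theory of linear-time verification rests on one normal form. By McNaughton's determinization theorem \cite{mcnaughton}, every $\omega$-regular property is a finite combination of conditions ``eventually always $\varphi$'' and ``infinitely often $\varphi$'', where $\varphi$ depends only on the past. For this reason the safety-progress hierarchy of Manna and Pnueli \cite{mp} ends at these combinations, called reactivity properties. The place of a given property in the hierarchy can be computed by methods going back to Landweber \cite{landweber}.

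Abstracted, incomplete or conflicting models give atomic propositions more than two truth values \cite{bg,chechik}, and automata over lattices have been developed for their verification \cite{kl}. Li, Droste and Lei \cite{ldl} reduce multi-valued $\omega$-regular properties to persistence and dual-persistence conditions by means of deterministic automata. They stress two points: the loss of excluded middle changes the form of linear-time properties, and implication should be a primitive connective. Their automata read two-valued letters, and multi-valued labels are first resolved into cuts \cite[Appendix A]{ldl}. But a cut is a classical yes-or-no test applied to a truth value. This leaves the question whether the normal form holds in the multi-valued logic itself.

The question has a concrete meaning in three-valued logic, where the third value stands for ``unknown''. The connectives $\wedge,\vee,\neg$ are sound for abstraction, in that a definite value survives when unknown inputs are filled in. Testing whether a value is unknown is not sound in this sense. We are therefore asking whether a B\"uchi automaton can be replaced by a deterministic monitor all of whose steps are sound.

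Let $l$ be a finite De Morgan algebra. Starting from finite expressions in $\wedge,\vee,\neg$ and constants, we form classes $\Sigma_k(l)$ and $\Pi_k(l)$ by alternating countable joins and meets. The reactivity class $\R(l)$ consists of the finite combinations of properties of level two. We prove the following.

\begin{enumerate}
\item[(1)] The property of a B\"uchi automaton with $n\geq 2$ states, whose transitions and acceptance are given by formulas, lies in $\Pi_{2n-1}(l)$. If $l$ is not Boolean, it need not lie in $\Sigma_{2n-1}(l)$, and the hierarchy of $\omega$-regular properties is strict at every level (Theorem~\ref{th:level}). The normal form thus fails already for two states.
\item[(2)] If $l$ is not Boolean, the level is unbounded even on the extensions to $l$ of monotone languages that are both LTL-definable and accepted by a deterministic Streett automaton with one pair (Theorem~\ref{th:ltl}).
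\item[(3)] Membership in the classes of levels one and two is decidable (Theorem~\ref{th:dec}). If $l$ is not Boolean, membership in $\R(l)$, and in $\Sigma_k(l)$ or $\Pi_k(l)$ for any fixed $k\geq3$, is undecidable (Theorem~\ref{th:undec}).
\item[(4)] With the residual implication as a further connective, deterministic monitors with Rabin acceptance suffice for every finite $l$ (Theorem~\ref{th:imp}).
\end{enumerate}

Both points stressed in \cite{ldl} thus take an exact form. Excluded middle is equivalent to the normal form, and a primitive implication compensates for its absence.

The negative results are first proved for classical monotone languages and their negation-free definitions. The closest earlier work concerns arbitrary subsets of Cantor space. By a theorem of Dyck, every monotone Borel set has a negation-free definition \cite[Section 28.C]{kechris}. Cenzer \cite{cenzer} showed that the Borel level can be preserved at levels one and two, and Dougherty \cite{dougherty} showed that it cannot from level three on. On finite words, Kuperberg \cite{kuperberg} proved that definability in negation-free first-order logic is undecidable. To our knowledge, neither the strictness nor the undecidability of the negation-free Borel hierarchy was known for $\omega$-regular languages.

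Section 2 fixes notation. Section 3 defines the hierarchy and proves the proposition behind all our lower bounds. Sections 4 to 7 prove (1) to (4), and Section 8 illustrates the smallest counterexample. Further comparisons are made in the conclusions. One definability argument is placed in the Appendix.

\section{Multi-valued logic and monotone languages: some preliminaries}

\begin{definition}
A \emph{De Morgan algebra} is a bounded distributive lattice with an order-reversing involution $\neg$. It is \emph{Boolean} if $a\vee\neg a=1$ for all $a$, or equivalently $a\wedge\neg a=0$ for all $a$.
\end{definition}

Throughout, $l$ is a finite De Morgan algebra with $0\neq1$. The smallest non-Boolean example is the chain $l_3=\{0<M<1\}$ with $\neg M=M$. Let $JI(l)$ be the set of nonzero join-irreducible elements of $l$. Each element is the join of the members of $JI(l)$ below it. For $m\in JI(l)$ and $X\subseteq l$ we have
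\begin{equation}\label{eq:cut}
m\leq\bigvee X\iff\exists a\in X.\ m\leq a,\qquad
m\leq\bigwedge X\iff\forall a\in X.\ m\leq a .
\end{equation}

\begin{definition}
A \emph{formula} is built from variables and constants of $l$ by $\wedge$, $\vee$ and $\neg$. For a finite set $AP$ of atomic propositions, a \emph{trace} is a sequence $\sigma=\sigma_0\sigma_1\cdots\in(l^{AP})^\omega$, and a \emph{property} is a map $P:(l^{AP})^\omega\to l$. The \emph{cuts} of $P$ are the sets $P_m=\{\sigma\mid P(\sigma)\geq m\}$ for $m\in JI(l)$.
\end{definition}

Every formula can be rewritten with $\wedge$ and $\vee$ from constants and \emph{literals}, that is, variables and their negations. The material implication $\neg a\vee b$ is available. The residual implication is not allowed until Section 7.

Words of equal length over $2^{AP}$ are ordered by letterwise inclusion, written $x\leq y$. A language $L\subseteq(2^{AP})^\omega$ is \emph{monotone} if $x\in L$ and $x\leq y$ imply $y\in L$. For a trace $\sigma$ and $m\in JI(l)$, let $\sigma^m$ be the word with letters $\{p\mid\sigma_t(p)\geq m\}$.

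\begin{definition}
The \emph{extension} of a monotone language $L$ to $l$ is the property
\[
L^l(\sigma)=\bigvee\{m\in JI(l)\mid\sigma^m\in L\}.
\]
\end{definition}

Since $m\leq m'$ implies $\sigma^{m'}\leq\sigma^m$, equation \eqref{eq:cut} gives
\begin{equation}\label{eq:ext}
L^l(\sigma)\geq m\iff\sigma^m\in L .
\end{equation}
Over $l_3$, a \emph{completion} of $\sigma$ replaces each $M$ by $0$ or $1$. The value $L^{l_3}(\sigma)$ is $1$ if all completions lie in $L$, is $0$ if none does, and is $M$ otherwise. This is the thorough semantics of \cite{bg} on a single trace.

We use freely that the $\omega$-regular languages are exactly those definable in monadic second-order logic, and exactly those accepted by deterministic Rabin automata \cite{thomas}.

\section{The hierarchy of linear-time properties in multi-valued logic}

\subsection{Levels, monitors and B\"uchi automata}

\begin{definition}
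A \emph{finite expression} is a formula in the variables $p_t$ ($p\in AP$, $t\geq0$), where $p_t$ has the value $\sigma_t(p)$ on $\sigma$. The class $\Sigma_0(l)=\Pi_0(l)$ consists of the properties given by finite expressions. Further,
\begin{itemize}
\item $\Sigma_{k+1}(l)$ consists of the countable joins of members of $\Pi_k(l)$;
\item $\Pi_{k+1}(l)$ consists of the countable meets of members of $\Sigma_k(l)$;
\item $\R(l)$ is the closure of $\Sigma_2(l)\cup\Pi_2(l)$ under finite joins and meets.
\end{itemize}
The \emph{positive} classes $\Sigma_k^+,\Pi_k^+,\R^+$ of languages over $2^{AP}$ are defined in the same way, over the two-element algebra and without negation.
\end{definition}

By induction, each class is closed under finite joins and meets, and $\Sigma_k\cup\Pi_k\subseteq\Sigma_{k+1}\cap\Pi_{k+1}$. Hence $\R\subseteq\Sigma_3\cap\Pi_3$. Negation exchanges $\Sigma_k(l)$ and $\Pi_k(l)$. Members of the positive classes are monotone Borel sets, and $\Sigma_0^+$ contains every monotone language that depends on only finitely many positions. The countable families are arbitrary and need not be regular or computable.

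\begin{definition}
A \emph{monitor} has finitely many $l$-valued registers with constant initial values. At each step, every register is updated by a fixed formula in the registers and $AP$. If a formula $\varphi$ in the registers has the value $\varphi_t$ at time $t$, put, following \cite{ldl},
\[
pers(\varphi)=\bigvee_{i}\bigwedge_{t\geq i}\varphi_t,\qquad
dpers(\varphi)=\bigwedge_{i}\bigvee_{t\geq i}\varphi_t .
\]
The output of the monitor is a fixed finite combination, by $\wedge$ and $\vee$, of such values and constants.
\end{definition}

Each $\varphi_t$ is a finite expression, so every monitor computes a property in $\R(l)$.

\begin{definition}
A \emph{B\"uchi automaton over $l$} consists of a finite set $Q$, constants $I(q)\in l$, and formulas $\delta(q,q')$ and $F(q)$ over $AP$, for $q,q'\in Q$. It accepts the property
\[
P(\sigma)=\bigvee_{q_0q_1\cdots\in Q^\omega}\Big(I(q_0)\wedge\bigwedge_{t}\delta(q_t,q_{t+1})(\sigma_t)\wedge\bigwedge_i\bigvee_{t\geq i}F(q_t)(\sigma_t)\Big).
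\]
Such a property is called \emph{mv-$\omega$-regular}.
\end{definition}

By \eqref{eq:cut}, $P(\sigma)\geq m$ holds exactly when some run has its initial value, all its transition values and infinitely many of its acceptance values above $m$. So the cuts of $P$ are effectively $\omega$-regular languages over the finite alphabet $l^{AP}$.

If $L$ is monotone and $\omega$-regular, then $L^l$ is effectively mv-$\omega$-regular. To see this, take a classical B\"uchi automaton for $L$ and keep its initial and final states. Let $\delta(q,q')$ be the join of the formulas $\bigwedge_{p\in A}p$ over its transitions $(q,A,q')$. The new automaton gives $\sigma$ a value above $m$ exactly when $\sigma^m$ lies above a word of $L$, that is, when $\sigma^m\in L$.

\subsection{Reduction to monotone languages}

\begin{proposition}\label{pr:transfer}
Let $L$ be monotone. If $L$ lies in $\Sigma_k^+$, $\Pi_k^+$ or $\R^+$, then $L^l$ lies in $\Sigma_k(l)$, $\Pi_k(l)$ or $\R(l)$, respectively. If $l$ is not Boolean, the converse also holds.
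\end{proposition}

\begin{proof}
By \eqref{eq:cut} and \eqref{eq:ext}, a negation-free definition of $L$ defines $L^l$ when evaluated in $l$.

If $l$ is not Boolean, choose $a\in l$ and $m\in JI(l)$ with $m\leq a\wedge\neg a$. For a word $x$, let $\hat x$ be the trace with $\hat x_t(p)=a$ if $p\in x_t$, and $\hat x_t(p)=0$ otherwise. For a property $P$, put $P^\flat=\{x\mid P(\hat x)\geq m\}$.

The map $P\mapsto P^\flat$ turns joins into unions and meets into intersections. It sends $p_t$ to $\{x\mid p\in x_t\}$, and each constant to the empty or the full language. It sends $\neg p_t$ to the full language, because both $\neg a$ and $\neg0$ are above $m$. It therefore sends each class over $l$ into the corresponding positive class. Finally, $(\hat x)^m=x$, so $(L^l)^\flat=L$.
\end{proof}

\begin{remark}\label{re:sound}
Over $l_3$, call a function of finitely many positions \emph{sound} if a value $0$ or $1$ is never changed when some inputs $M$ are replaced by $0$ or $1$. With $a=m=M$, every sound function $f$ satisfies $f^\flat\in\Sigma_0^+$. Our lower bounds therefore hold when arbitrary sound functions are admitted at level zero, whatever memory is used to compute them.
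\end{remark}

\subsection{Track systems and combs}

The next proposition produces words that a negation-free definition of a given level must accept. They are obtained by superimposing finitely many paths of a labelled graph.

\begin{definition}
A \emph{track system of height $r\geq1$} consists of the following data.
\begin{enumerate}
\item[(1)] A finite strongly connected digraph with distinct vertices $h_0,\dots,h_r$, called \emph{homes}.
\item[(2)] A label $\lambda(e)$ for each edge $e$. The labels are nonempty words over $2^{AP}$, all of the same length. The label of a path is the concatenation of the labels of its edges.
\item[(3)] A choice of lanes for every descent. Here a \emph{descent of type $i$}, for $1\leq i\leq r$, is a path $\tau$ from $h_i$ to $h_{i-1}$ with at least two edges. Its \emph{lanes} are paths $\tau^1,\dots,\tau^r$ of the same length as $\tau$, where $\tau^j$ begins and ends at $h_j$.
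\end{enumerate}
The \emph{block} $u(\tau)$ is the letterwise union of $\lambda(\tau),\lambda(\tau^1),\dots,\lambda(\tau^r)$. A \emph{comb} is an infinite word
\[
\lambda(s)\,u(\tau_1)\,u(\tau_2)\cdots,
\]
where the \emph{stem} $s$ is a path from $h_0$ to $h_r$ and $\tau_1,\tau_2,\dots$ are descents. An infinite path from $h_0$ is \emph{fair} if it uses every edge infinitely often.
\end{definition}

Paths may repeat vertices. In particular, a descent may pass through homes.

\begin{proposition}\label{pr:comb}
In a track system of height $r$, let the language $S$ contain the label of every fair path.
\begin{enumerate}
\item[(1)] If $S\in\Sigma^+_{2r+1}$, then $S$ contains a comb.
\item[(2)] If $r\geq2$ and $S\in\Sigma^+_{2r}$, then $S$ contains a comb with no descent of type $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\kappa(i)=2i$ in case (1) and $\kappa(i)=2i-1$ in case (2).

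The infinite paths from $h_0$ form a compact metrizable space. The map $\lambda$ is continuous on it, and the fair paths are comeagre. Say that a finite path $s$ from $h_0$ \emph{forces} a Borel set $T$ if $\lambda^{-1}(T)$ is comeagre among the infinite extensions of $s$. Forcing is preserved when $s$ is extended or $T$ is enlarged. We use two further facts.
\begin{enumerate}
\item[(a)] If $s$ forces a countable union of Borel sets, then some extension of $s$ forces one of them. Indeed, one of the preimages is non-meagre above $s$. By the Baire property, it is comeagre above some extension of $s$.
\item[(b)] If $s$ forces a closed set $T$, then every infinite extension of $s$ has its label in $T$. Indeed, the preimage is closed and dense above $s$.
\end{enumerate}

The empty path forces $S$. By (a), some path $s$ forces a set $T_0\in\Pi^+_{\kappa(r)}$ with $T_0\subseteq S$. Extend $s$ so that it ends at $h_r$. We build a comb with stem $s$, adding one block at each stage.

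At each stage we have a finite word $y$, initially $\lambda(s)$, and finitely many \emph{tasks}. A task is a triple $(T,i,\pi)$ such that
\begin{itemize}
\item $1\leq i\leq r$ and $T\in\Pi^+_{\kappa(i)}$;
\item $\pi$ is a path from $h_0$ to $h_i$ that forces $T$;
\item $\lambda(\pi)$ has the same length as $y$, and $\lambda(\pi)\leq y$.
\end{itemize}
The first task is $(T_0,r,s)$. Tasks are never removed, but their paths grow. For each task with $\kappa(i)\geq2$, fix a representation
\[
T=\bigcap_j\bigcup_k T_{jk},\qquad T_{jk}\in\Pi^+_{\kappa(i-1)} .
\]

At a stage we serve one such task $(T,i,\pi)$ and one number $j$, as follows. By (a), some extension $\pi\tau$ forces some $T_{jk}$. Prolong $\tau$ until it is a descent of type $i$. If $\kappa(i-1)=0$, make it so long that $\lambda(\pi\tau)$ covers every position on which $T_{jk}$ depends. Now append $u(\tau)$ to $y$, and replace every existing task $(T',i',\pi')$, including the one being served, by $(T',i',\pi'\tau^{i'})$.

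If $\kappa(i-1)\geq1$, create the new task $(T_{jk},i-1,\pi\tau)$. If $\kappa(i-1)=0$, then by (b) and monotonicity every infinite continuation of the new $y$ lies in $T_{jk}$. In both cases all the conditions on tasks are preserved.

Schedule the stages so that every task with $\kappa(i)\geq2$ is eventually served with every $j$. The first task alone gives infinitely many stages, so the limit is a comb $y_\infty$. In case (2), no task with $i=1$ is served, so no descent of type $1$ occurs.

We show by induction on $i$ that $y_\infty\in T$ for every task $(T,i,\pi)$. If $\kappa(i)=1$, then $T$ is closed. The paths of the task converge to an infinite path $\rho$ with $\lambda(\rho)\leq y_\infty$. By (b), $\lambda(\rho)\in T$, and hence $y_\infty\in T$. If $\kappa(i)\geq2$, then for each $j$ the set $T_{jk}$ chosen for $j$ contains $y_\infty$, either directly or by the induction hypothesis. So again $y_\infty\in T$. In particular, $y_\infty\in T_0\subseteq S$.
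\end{proof}

\section{The level of mv-$\omega$-regular properties}

We work with full automata in the sense of \cite{yan}, whose input describes the run graph. Let $Q=\{0,\dots,n-1\}$ and $AP=\{e_{qq'},f_q\mid q,q'\in Q\}$. The \emph{run graph} of a word $x$ has vertex set $Q\times\mathbb N$. It has an edge from $(q,t)$ to $(q',t+1)$ if $e_{qq'}\in x_t$, and $(q,t)$ is \emph{marked} if $f_q\in x_t$. An infinite path is \emph{accepting} if it has infinitely many marked vertices. Let $B_n$ be the monotone language of words with an accepting path from $(0,0)$.

Define sets of vertices by
\begin{align*}
W_0&=Q\times\mathbb N,\\
W_1&=\{v\mid v\text{ has infinitely many descendants}\},\\
W_{k+2}&=\{v\mid v\text{ has infinitely many marked descendants in }W_k\}.
\end{align*}
Each $W_k$ is closed under taking ancestors, and hence $W_{k+2}\subseteq W_k$. For $k\geq1$, each vertex in $W_k$ has a successor in $W_k$, since out-degrees are finite. By induction, each vertex of an accepting path lies in every $W_k$.

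For fixed $v$, the language $\{x\mid v\in W_k\}$ is definable in monadic second-order logic, so it is $\omega$-regular. It also lies in $\Pi_k^+$. Indeed, $v\in W_1$ says that there is a path from $v$ to every later time. Likewise, $v\in W_{k+2}$ says that for every $t$ there is a vertex after time $t$ that is reachable from $v$, marked, and in $W_k$.

The next proposition adapts the rank argument of Kupferman and Vardi \cite{kv}.

\begin{proposition}\label{pr:rank}
For $n\geq2$, an accepting path starts at $v$ if and only if $v\in W_{2n-1}$.
\end{proposition}

\begin{proof}
One direction was noted above. Suppose that $v\in W_{2n-1}$ and that no accepting path starts at $v$.

Let $k\leq2n-1$ be odd, so that $v\in W_k$. Some vertex reachable from $v$ lies in $W_k\setminus W_{k+2}$. Otherwise we could pass forever from a reachable vertex in $W_k$ to a later marked vertex in $W_k$, which would give an accepting path. Starting from such a vertex and following successors in $W_k$, we obtain an infinite path inside $W_k\setminus W_{k+2}$.

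The values $k=1,3,\dots,2n-1$ give $n$ disjoint infinite paths reachable from $v$. From some time on, they contain all vertices. Since $2n-1\geq3$, there are infinitely many marked vertices. So one of these paths is accepting, a contradiction.
\end{proof}

\begin{proposition}\label{pr:lower}
Let $k\geq3$ and $n=\lfloor k/2\rfloor+1$. Then $\{x\mid(0,0)\in W_k\}\notin\Sigma_k^+$.
\end{proposition}

\begin{proof}
Put $r=n-1$. Consider the complete digraph, with loops, on $Q\times\{0,1\}$, with homes $h_i=(i,0)$. Label the edge from $(q,c)$ to $(q',c')$ by the letter $\{e_{qq'}\}$ if $c=0$, and by $\{e_{qq'},f_q\}$ if $c=1$. When a descent is at $(q,c)$ at an inner time, let lane $i$ be at $(i,0)$ if $i\neq q$, and at $(0,0)$ if $i=q$. Thus the descent and its $r$ lanes occupy distinct elements of $Q$ at every inner time.

The label of a fair path lies in $B_n$, and so satisfies $(0,0)\in W_k$. Suppose the language were in $\Sigma_k^+$. By Proposition~\ref{pr:comb}, it would contain a comb, with no descent of type $1$ if $k$ is even. We show that $(0,0)\notin W_k$ in such a comb.

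Apart from the stem and isolated vertices, its run graph has the following parts. For each $i=1,\dots,r$, the successive lanes $i$ form an infinite path, the $i$th \emph{spine}. The spines are disjoint and unmarked. Each descent of type $i$ gives a finite path that leaves spine $i$. This path ends on spine $i-1$ if $i\geq2$, and at a vertex without successors if $i=1$. Its inner vertices have no other edges. All marked vertices outside the stem are inner vertices of descents.

Let $\kappa(i)=2i$ if $k$ is odd, and $\kappa(i)=2i-1$ if $k$ is even. We claim that no inner vertex $v$ of a descent of type $i$ lies in $W_{\kappa(i)-1}$.

If $k$ is odd and $i=1$, then $v$ has finitely many descendants, so $v\notin W_1$. If $k$ is even and $i=2$, then no descent leaves spine $1$. So $v$ has finitely many marked descendants, and $v\notin W_2$.

For larger $i$, all but finitely many marked descendants of $v$ are inner vertices of descents of types $j<i$. By induction they lie outside $W_{\kappa(j)-1}$, which contains $W_{\kappa(i)-3}$. Hence $v\notin W_{\kappa(i)-1}$, as claimed.

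The last argument also applies to the vertex $(0,0)$, with $r+1$ in place of $i$. Since $\kappa(r+1)-1=k$, we get $(0,0)\notin W_k$.
\end{proof}

\begin{theorem}\label{th:level}
Let $l$ be a finite De Morgan algebra and $n\geq2$.
\begin{enumerate}
\item[(1)] Every B\"uchi automaton over $l$ with $n$ states accepts a property in $\Pi_{2n-1}(l)$.
\item[(2)] If $l$ is not Boolean, some B\"uchi automaton over $l$ with $n$ states accepts a property outside $\Sigma_{2n-1}(l)$.
\item[(3)] For each $k\geq1$ there is an $\omega$-regular language in $\Pi_k^+\setminus\Sigma_k^+$. If $l$ is not Boolean, its extension is an mv-$\omega$-regular property in $\Pi_k(l)\setminus\Sigma_k(l)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For each state $s$, take a $\Pi^+_{2n-1}$ definition of $\{x\mid(s,0)\in W_{2n-1}\}$. In it, substitute $\delta(q,q')(\sigma_t)$ and $F(q)(\sigma_t)$ for the variables $(e_{qq'})_t$ and $(f_q)_t$. This gives a property $E_s\in\Pi_{2n-1}(l)$. By \eqref{eq:cut} and Proposition~\ref{pr:rank}, $E_s(\sigma)\geq m$ holds exactly when some run from $s$ has all its transition values and infinitely many of its acceptance values above $m$. So the automaton accepts $\bigvee_s(I(s)\wedge E_s)$.

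(2) The automaton with initial state $0$, $\delta(q,q')=e_{qq'}$ and $F(q)=f_q$ accepts $B_n^l$. By Propositions~\ref{pr:rank} and \ref{pr:lower}, $B_n\notin\Sigma^+_{2n-1}$. Apply Proposition~\ref{pr:transfer}.

(3) For $k\geq3$, use Proposition~\ref{pr:lower}. For $k=1$, use ``always $p$'', which is not open. For $k=2$, use ``infinitely often $p$'', which is not $F_\sigma$. Again apply Proposition~\ref{pr:transfer}.
\end{proof}

\begin{remark}
The automaton in (2) lets $F(q)$ depend on the current letter. If $F$ is required to be constant, as in \cite{ldl}, then $2n$ states suffice for the same property: an extra bit may be set whenever the vertex just left is marked.
\end{remark}

\section{The level of monotone LTL properties}

One might expect a high level to require a complicated classical acceptance condition, or the ability of automata to count. Neither is needed. Recall that a Streett condition with one pair has the form ``if $a$ occurs infinitely often, then so does $b$''.

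\begin{theorem}\label{th:ltl}
For every $r\geq1$ there is a monotone language $L\notin\Sigma^+_{2r+1}$ that is definable in classical LTL and accepted by a deterministic Streett automaton with one pair. Consequently, $L^l\notin\Sigma_{2r+1}(l)$ for every finite non-Boolean $l$.
\end{theorem}

\begin{proof}
Let $V$ consist of homes $h_0,\dots,h_r$ and of the triples $(i,j,c)$ with $1\leq i,j\leq r$ and $c\in\mathbb Z/3\mathbb Z$. The home $h_i$ has \emph{index} $i$ and \emph{colour} $0$. The triple $(i,j,c)$ has index $i$ and colour $c$. Take the complete digraph with loops on $V$. Put $AP=V\times V$, and label each edge by the letter containing just that edge.

When a descent of type $j$ is at a vertex of colour $c$ at an inner time, let lane $i$ be at $(i,j,c+1)$. This defines a track system in which a descent and its lanes are pairwise disjoint at inner times.

Call a letter \emph{legal} if it is contained in a letter of some block. Every singleton is legal, since every edge lies on some descent. A \emph{path in a word $y$} is a sequence $v_s,v_{s+1},\dots$ with $(v_t,v_{t+1})\in y_t$ at each step. We use three further notions.
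\begin{itemize}
\item The word $y$ is \emph{dead} if no infinite path in $y$ starts from $h_0$ at time $0$.
\item A time $t$ is \emph{quiet} if every edge in $y_t$ starts at a home.
\item A \emph{fault} is a pair $s<t$ of consecutive quiet times for which some path $v_s,\dots,v_t$ in $y$ either ends with a larger index than it began, or ends with the same index and visits a home strictly between $s$ and $t$.
\end{itemize}
Let $N$ consist of the words of legal letters that have infinitely many quiet times and that are dead or have finitely many faults. Let $L$ be the complement of $N$.

\emph{$L$ is monotone.} Let $y'\leq y\in N$. The letters of $y'$ are legal, and every quiet time of $y$ is quiet in $y'$. If $y'$ is dead, then $y'\in N$.

Otherwise, take an infinite path $\rho$ in $y'$ from $h_0$ at time $0$. It is also a path in $y$, so $y$ has finitely many faults. The index of $\rho$ at the quiet times of $y$ is therefore eventually non-increasing, and hence eventually constant. As $y$ has no late faults, $\rho$ eventually avoids the homes at all non-quiet times of $y$. These times are then non-quiet in $y'$ as well. So $y$ and $y'$ eventually have the same quiet times, and from then on every fault of $y'$ is a fault of $y$. Thus $y'\in N$.

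\emph{$L\notin\Sigma^+_{2r+1}$.} The label of a fair path is not dead, and it has a fault at every use of the edge $(h_0,h_1)$. So it lies in $L$.

In a comb, all letters are legal, and the quiet times after the stem are exactly the starting times of blocks. The only paths across a block are its descent and its lanes. The descent lowers the index. Each lane keeps the index and visits no home at an inner time. So every comb lies in $N$, and Proposition~\ref{pr:comb} gives the claim.

\emph{One Streett pair suffices.} A deterministic finite automaton can record whether all letters so far were legal, and which vertices are reachable from $h_0$ at time $0$. It can also record the endpoints of the paths since the last quiet time, each with a flag for an inner visit to a home. Let it signal $a$ at each quiet time, as long as all letters have been legal. Let it signal $b$ at each fault, as long as the reachable set is nonempty. By K\"onig's lemma, $N$ consists of the words with infinitely many signals $a$ and finitely many signals $b$.

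The definability of $L$ in LTL is proved in the Appendix. The last assertion of the theorem follows from Proposition~\ref{pr:transfer}.
\end{proof}

\begin{remark}
The acceptance condition cannot be weakened to a B\"uchi or co-B\"uchi condition, because monotone $G_\delta$ and $F_\sigma$ sets lie in $\Pi_2^+$ and $\Sigma_2^+$, respectively \cite{cenzer}. Moreover, the normalization procedure of \cite{ers} introduces no new literals, so every negation-free LTL formula defines a language in $\R^+$. Thus negation-free LTL formulas stay within level three, while monotone LTL formulas have unbounded level.
\end{remark}

\section{Deciding the level of an mv-$\omega$-regular property}

\subsection{The first two levels}

At the first two levels the classical cuts carry all the information. The proof carries the compactness argument for monotone sets (cf.\ \cite{cenzer}) over to $l$.

\begin{theorem}\label{th:dec}
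For a B\"uchi automaton over a finite De Morgan algebra $l$, membership of its property in each of $\Sigma_1(l)$, $\Pi_1(l)$, $\Sigma_2(l)$ and $\Pi_2(l)$ is decidable.
\end{theorem}

\begin{proof}
Let $P$ lie at some finite level. We show that $P\in\Pi_1(l)$ exactly when all its cuts are closed, and that $P\in\Sigma_2(l)$ exactly when all its cuts are $F_\sigma$. Necessity follows from \eqref{eq:cut}.

For sufficiency, let $m'\leq m$ in $JI(l)$. Let $\xi,\sigma$ be traces such that every literal with value above $m$ on $\xi$ has value above $m'$ on $\sigma$. Then
\begin{equation}\label{eq:coh}
P(\xi)\geq m\ \Longrightarrow\ P(\sigma)\geq m' .
\end{equation}
Indeed, this holds for literals and constants, and it is preserved by joins and meets.

For a trace $\xi$, let $c_{\xi,t}$ be the meet of the literals at positions up to $t$ whose value on $\xi$ is above $m$. For a closed set $Z\subseteq P_m$, put
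\[
E_{m,Z}=m\wedge\bigwedge_t\bigvee_{\xi\in Z}c_{\xi,t}.
\]
Each inner join has finitely many distinct terms, so $E_{m,Z}\in\Pi_1(l)$. Also, $E_{m,Z}$ takes the value $m$ on $Z$.

Suppose that $m'\in JI(l)$ and $m'\leq E_{m,Z}(\sigma)$. The sets $\{\xi\in Z\mid c_{\xi,t}(\sigma)\geq m'\}$ are nonempty, closed and decreasing in $t$. By compactness they have a common element, and \eqref{eq:coh} gives $m'\leq P(\sigma)$. Hence $E_{m,Z}\leq P$.

If each $P_m$ is a countable union of closed sets $Z_{m,i}$, it follows that $P=\bigvee_{m,i}E_{m,Z_{m,i}}\in\Sigma_2(l)$. If each $P_m$ is closed, then $P=\bigvee_mE_{m,P_m}\in\Pi_1(l)$.

Now let $P$ be given by an automaton. By Theorem~\ref{th:level}(1), the characterization applies to $P$ and to $\neg P$. The cuts of $\neg P$ are Boolean combinations of cuts of $P$, so they too are effectively $\omega$-regular. By Landweber's theorem \cite{landweber}, it is decidable whether an $\omega$-regular language is closed, and whether it is $F_\sigma$. Applying these tests to the cuts of $P$ and of $\neg P$ decides all four classes.
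\end{proof}

\subsection{Reactivity and the higher levels}

\begin{theorem}\label{th:undec}
Fix $r\geq1$. No algorithm separates the B\"uchi automata whose languages lie in $\R^+$ from those whose languages are monotone and lie outside $\Sigma^+_{2r+1}$.

Consequently, for each fixed finite non-Boolean De Morgan algebra $l$ and each fixed $k\geq3$, membership of an mv-$\omega$-regular property in each of $\R(l)$, $\Sigma_k(l)$ and $\Pi_k(l)$ is undecidable. These statements hold even with a single atomic proposition.
\end{theorem}

We use the theorem of Gurevich and Koryakov \cite{gk}: no algorithm separates the finite sets of Wang tiles that do not tile the plane from those that admit a doubly periodic tiling. From a tile set $T$ we construct a monotone $\omega$-regular language $L_T$. The idea of superimposing consecutive configurations in one word is taken from \cite{kuperberg}. In our construction, a lane can avoid a descent only by carrying a row of tiles that fits on top of the row carried by the descent.

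A \emph{row} is a nonempty word of tiles in which horizontally adjacent sides match, including the last tile with the first. Write $w\prec w'$ if the rows $w$ and $w'$ have equal length and $w'$ fits on top of $w$.

Let $V=\{0,\dots,r\}\times\{0,1\}$. The element $v=(i,c)$ has \emph{index} $i$ and \emph{twin} $\bar v=(i,1-c)$. The atomic propositions are two markers $\#$ and $\$$, a symbol $e_{vv'}$ for all $v,v'\in V$, and all pairs $(v,\theta)\in V\times T$. Define two languages.
\begin{itemize}
\item $O$ consists of the words in which some letter contains both markers, or contains $(v,\theta)$ and $(v,\theta')$ with $\theta\neq\theta'$.
\item $C$ consists of the words in which every letter contains a marker and infinitely many letters contain $\#$.
\end{itemize}
Then $O\in\Sigma_1^+$ and $C\in\Pi_2^+$. Words in $C\setminus O$ are called \emph{proper}.

Cutting a proper word after each $\#$ divides it into \emph{segments} $0,1,2,\dots$. We associate a graph with it.
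\begin{itemize}
\item The \emph{node} $(v,b)$ exists if each letter of segment $b$ contains a pair $(v,\theta)$ and these tiles form a row. This row is denoted by $w(v,b)$.
\item There is an \emph{arc} from node $(v,b)$ to node $(v',b+1)$ if the last letter of segment $b$ contains $e_{vv'}$.
\item This arc is \emph{accepting} if $v$ and $v'$ have different indices, or if the node $(\bar v,b)$ exists and $w(\bar v,b)\not\prec w(v,b)$.
\end{itemize}
Let $L_T$ consist of $O$ and of the proper words whose graph has a path, starting at any node, with infinitely many accepting arcs.

A B\"uchi automaton can guess such a path and check each segment with finite memory. So $L_T$ is $\omega$-regular, effectively in $T$. Suppose that $x\leq x'$ and $x$ is proper. Then either $x'\in O$, or $x'$ is proper with the same segments. In the latter case all nodes, rows, arcs and accepting arcs of $x$ persist in $x'$. Hence $L_T$ is monotone.

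\begin{proposition}\label{pr:periodic}
If $T$ admits a doubly periodic tiling, then $L_T\notin\Sigma^+_{2r+1}$.
\end{proposition}

\begin{proof}
The tiling gives a finite nonempty set $D$ of rows of equal length, and a map $g:D\to D$ with $w\prec g(w)$. Fix $w_0\in D$. Take the complete digraph with loops on $V\times D$, with homes $h_i=((i,0),w_0)$. Label the edge from $(v,w)$ to $(v',w')$ by the single segment that contains just its markers, the row $w$ at $v$, and $e_{vv'}$ in its last letter.

Suppose a descent is at $(v,w)$ at an inner time. Let lane $i$ be at $(\bar v,g(w))$ if $v$ has index $i$, and at $h_i$ otherwise.

A fair path changes index infinitely often, so its label lies in $L_T$.

Now consider a comb. At inner times, a descent and its lanes use distinct elements of $V$. At the start of a block they all carry the row $w_0$. So the comb is proper. As in Proposition~\ref{pr:lower}, its graph consists of the stem, $r$ spines, and finite paths that lead from spine $i$ to spine $i-1$ or to a dead end. Every infinite path therefore eventually follows one spine.

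Along a spine the index is constant. The twin of a spine node exists only when a descent occupies it. In that case the twin carries some row $w$ and the spine node carries $g(w)$. So no arc of a spine is accepting, and no comb lies in $L_T$. Proposition~\ref{pr:comb} completes the proof.
\end{proof}

\begin{proposition}\label{pr:notiling}
If $T$ does not tile the plane, then $L_T\in\R^+$.
\end{proposition}

\begin{proof}
A chain $w^1\prec\dots\prec w^d$, repeated horizontally, tiles a strip of height $d$. By compactness, there is a number $K\geq1$ bounding the length of all such chains. Define the \emph{height} of a row as the greatest length of a chain that begins with it. The height of a node is the height of its row. Heights lie in $\{1,\dots,K\}$, and if $w\prec w'$, then $w$ has greater height than $w'$.

Let $J\subseteq\{0,\dots,r\}$ be nonempty, and let $\mu:J\to\{1,\dots,K\}$. Call a node \emph{admissible} if its index $i$ lies in $J$ and its height is at least $\mu(i)$. For $i\in J$, an \emph{$i$-detour} is a finite path that contains an accepting arc and whose first and last nodes both have index $i$ and height $\mu(i)$. Consider the following conditions on proper words.
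\begin{itemize}
\item $U_{J,\mu}$: there is an infinite path of admissible nodes.
\item $Y_{J,\mu}$: for each $i\in J$, there are $i$-detours that start arbitrarily late.
\end{itemize}
We claim that a proper word lies in $L_T$ if and only if it satisfies both $U_{J,\mu}$ and $Y_{J,\mu}$ for some $J,\mu$.

Suppose that $\rho$ is a path with infinitely many accepting arcs. Let $J$ be the set of indices that it visits infinitely often. Let $\mu(i)$ be the least height that occurs infinitely often on $\rho$ together with index $i$. A tail of $\rho$ witnesses $U_{J,\mu}$, and finite portions of $\rho$ witness $Y_{J,\mu}$.

Conversely, suppose both conditions hold, and let $\rho$ witness $U_{J,\mu}$. We may assume that $\rho$ has no accepting arc from some segment on. From there on it has a constant index $i\in J$. In these segments, the only other possible node of index $i$ is the twin of the node of $\rho$. If the twin exists, its row precedes the row of $\rho$ under $\prec$, so its height exceeds $\mu(i)$. Hence every sufficiently late node of index $i$ and height $\mu(i)$ lies on $\rho$.

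It follows that every sufficiently late $i$-detour begins and ends on $\rho$. Choose infinitely many such detours in disjoint time intervals, and substitute them for the corresponding portions of $\rho$. The resulting path has infinitely many accepting arcs. This proves the claim.

It remains to write the two conditions positively. For $b,t\geq0$, consider the segments numbered at least $b$ that are completed within the first $t$ letters. Let $A(b,t)$ say that a path of admissible nodes runs through all these segments, which is true if there are none. Let $A'(i,b,t)$ say that these segments contain an $i$-detour.

Both conditions depend only on the first $t$ letters. Both are preserved when that prefix is enlarged to another prefix of a proper word. On proper words, each therefore agrees with a set in $\Sigma_0^+$, namely the set given by the upward closure of the prefixes that satisfy it. By K\"onig's lemma, $U_{J,\mu}$ is equivalent to $\exists b\,\forall t\,A(b,t)$. Also, $Y_{J,\mu}$ is equivalent to $\forall i\in J\,\forall b\,\exists t\,A'(i,b,t)$.

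So on proper words the two conditions agree with sets $U^+_{J,\mu}\in\Sigma_2^+$ and $Y^+_{J,\mu}\in\Pi_2^+$. We obtain
\[
L_T=O\cup\Big(C\cap\bigcup_{J,\mu}\big(U^+_{J,\mu}\cap Y^+_{J,\mu}\big)\Big).
\]
The union over $J,\mu$ is finite, so $L_T\in\R^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:undec}]
The first assertion follows from Propositions~\ref{pr:periodic} and \ref{pr:notiling} and the theorem of Gurevich and Koryakov.

For the second, choose $r$ with $2r+1>k$. Each of the three classes contains $\R(l)$ and is contained in $\Sigma_{2r+1}(l)$. By Proposition~\ref{pr:transfer}, it contains $L_T^l$ when $T$ does not tile the plane, and does not contain $L_T^l$ when $T$ tiles periodically.

Finally, if $AP=\{p^0,\dots,p^{d-1}\}$, rename each variable $p^j_t$ as $p_{dt+j}$. This bijective renaming preserves monotonicity and all the classes, and it effectively preserves $\omega$-regularity. So one atomic proposition suffices.
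\end{proof}

\section{The role of the residual implication}

The primitive implication of \cite{ldl} is $a\to b=\bigvee\{c\mid a\wedge c\leq b\}$. Together with negation and constants, it can express the tests used by classical determinization.

\begin{theorem}\label{th:imp}
Let $l$ be a finite De Morgan algebra, and allow $\to$ in formulas. Then the property of every B\"uchi automaton over $l$ is computed by a monitor whose output has the Rabin form
\[
\bigvee_j\big(m_j\wedge pers(\varphi_j)\wedge dpers(\psi_j)\big),\qquad m_j\in l .
\]
\end{theorem}

\begin{proof}
Put $\nu(a)=a\wedge(\neg a\to0)$, and let $\Delta$ be the $|l|$-fold iterate of $\nu$. Since $\nu(a)\leq a$, the element $z=\Delta(a)$ is a fixed point of $\nu$ below $a$. Thus $z\leq\neg z\to0$, which gives $z\wedge\neg z=0$ and hence $z\vee\neg z=1$. Also, $\Delta(1)=1$.

For $m\in JI(l)$, put $\chi_m(a)=\Delta(m\to a)$. If $m\leq a$, then $\chi_m(a)=1$. If $m\not\leq a$, then $m\not\leq m\to a$, so $m\not\leq\chi_m(a)$. By \eqref{eq:cut} we then have $m\leq\neg\chi_m(a)$, and hence $m\wedge\chi_m(a)=0$. Therefore
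\[
\big(m\wedge\chi_m(a),\ m\wedge\neg\chi_m(a)\big)=
\begin{cases}(m,0)&\text{if }m\leq a,\\(0,m)&\text{otherwise.}\end{cases}
\]

Let the automaton accept $P$, and let $\Phi$ be the finite set of its formulas. Whether $P(\sigma)\geq m$ is an $\omega$-regular condition on the sequence of sets $\{\varphi\in\Phi\mid\varphi(\sigma_t)\geq m\}$. Take a complete deterministic Rabin automaton $\mathcal D_m$ for this condition. For each of its states $q$, introduce a register $z_q$, initially $1$ for the initial state and $0$ otherwise. Update $z_q$ to
\[
\bigvee_{(q',A,q)}\Big(z_{q'}\wedge\bigwedge_{\varphi\in A}\chi_m(\varphi)\wedge\bigwedge_{\varphi\in\Phi\setminus A}\neg\chi_m(\varphi)\Big),
\]
where the join is over the transitions of $\mathcal D_m$ into $q$. By induction on time, $m\wedge z_q$ equals $m$ when $q$ is the current state of $\mathcal D_m$, and equals $0$ otherwise. Letting $(H,K)$ range over the Rabin pairs of $\mathcal D_m$, we obtain
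\[
P=\bigvee_{m\in JI(l)}\ \bigvee_{(H,K)}\Big(m\wedge pers\Big(\bigvee_{q\notin H}z_q\Big)\wedge dpers\Big(\bigvee_{q\in K}z_q\Big)\Big).\qedhere
\]
\end{proof}

\begin{corollary}
For a finite De Morgan algebra $l$, with formulas built from $\wedge,\vee,\neg$ and constants only, the following statements are equivalent:
\begin{enumerate}
\item[(1)] $l$ satisfies the law of excluded middle;
\item[(2)] every mv-$\omega$-regular property is computed by a monitor;
\item[(3)] every mv-$\omega$-regular property lies in $\R(l)$;
\item[(4)] some $\Sigma_k(l)$ contains all mv-$\omega$-regular properties;
\item[(5)] membership of mv-$\omega$-regular properties in $\R(l)$ is decidable.
\end{enumerate}
\end{corollary}

\begin{proof}
In a Boolean algebra, $a\to b=\neg a\vee b$. So (1) implies (2) by Theorem~\ref{th:imp}. Statement (2) implies (3), and (3) implies both (4) and (5). If (1) fails, then (4) fails by Theorem~\ref{th:level} and (5) fails by Theorem~\ref{th:undec}.
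\end{proof}

\section{An illustrative example}

Take $l=l_3$ and the two-state automaton for $B_2^{l}$. The track system of Proposition~\ref{pr:lower} has one lane. For the descent $(1,0),(1,1),(0,1),(0,0)$, this lane passes through the states $1,0,1,1$, and the block is
\[
\{e_{11},e_{10}\}\quad\{e_{10},f_1,e_{01}\}\quad\{e_{00},f_0,e_{11}\}.
\]
The descent collects two marks and then reaches a dead end. The lane avoids both marks and continues into the next block. Every comb looks like this: it has one infinite unmarked spine, from which finite paths branch off.

As in Proposition~\ref{pr:transfer}, turn a word $x$ into a trace $\hat x$ by making each listed proposition unknown and all other propositions false. If $x$ is the label of a fair path, then $\hat x$ has an accepted completion, and its value is $M$. If $x$ is a comb, then $\hat x$ has no accepted completion, and its value is $0$.

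Consider any monitor that never outputs $0$ on a trace with an accepted completion. By Proposition~\ref{pr:comb}, there is a comb $x$ for which it does not output $0$ on $\hat x$ either. So the monitor misses a definite violation that the two-state automaton detects. By Remark~\ref{re:sound}, unbounded memory does not help as long as each intermediate value is a sound function of the input read so far. The monitor of Theorem~\ref{th:imp} escapes because the residual implication is not sound in this sense: $M\to0=0$, whereas $0\to0=1$.

\section{Conclusions}

Over a finite De Morgan algebra, the reduction of $\omega$-regular properties to persistence and dual persistence by the De Morgan connectives is equivalent to excluded middle. Without that law, each additional automaton state can cost two more levels, and the level of a given property cannot be computed. These are results about how properties can be expressed. Model checking by cuts remains available, and the determinization theorem of \cite{ldl} for two-valued letters is unaffected.

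Boker, Henzinger, Mazzocchi and Sara\c{c} \cite{bhms} have developed a quantitative safety-progress hierarchy over complete lattices. They allow arbitrary functions of finite prefixes over an unordered alphabet. Our hierarchy differs in that the letters themselves carry truth values and are processed by the connectives of the logic. Theorem~\ref{th:imp} shows that this restriction is what makes it infinite.

The gap between monotone and negation-free definitions was established for finite structures by Ajtai and Gurevich \cite{ag}, and for regular languages of finite words in \cite{kuperberg,ikm}. Those results limit what first-order formulas can say about finite inputs. Here every monotone condition on a finite prefix is available at level zero, so the obstruction comes only from infinite behaviour. Compared with Dougherty's theorem \cite{dougherty}, our examples are $\omega$-regular, reach every finite positive level, and match an upper bound in the number of states.

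Two questions remain open. We do not know whether the level is still undecidable when the input is a monotone LTL formula. Also, the monitor of Theorem~\ref{th:imp} grows with $l$, and we have not determined which connectives give a normal form over infinite algebras such as $[0,1]$.

\appendix
\section{LTL-definability of the language in Theorem~\ref{th:ltl}}

We keep the notation of the proof of Theorem~\ref{th:ltl} and use two classical theorems, both presented in \cite{dg}. First, a language of finite words recognized by a finite aperiodic monoid is definable in first-order logic with order. Second, every first-order definable language of infinite words is definable in LTL.

For a finite word $u$ of legal letters, let $R(u)\subseteq V\times V$ relate the two endpoints of each path across $u$. The map $R$ is a morphism into the monoid of binary relations on $V$.

\begin{proposition}\label{pr:aperiodic}
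The image of $R$ is an aperiodic monoid.
\end{proposition}

\begin{proof}
Consider the block of a descent of type $j$. We assign weights to the vertices occupied at each time by the descent and its lanes. At the first and last time these vertices are homes, and their weights are their indices. At an inner time, the vertex of lane $i$ has weight $i$, and the vertex of the descent has weight $j-\frac12$. Distinct vertices occupied at the same time have distinct weights. No edge of the block increases the weight.

Let $X$ be a set of at least two vertices that are occupied at the same time in some block. We claim that their weights are determined by $X$ alone.

If $X$ consists of homes, the time is not inner, since at most one home is occupied at an inner time. The weights are then the indices. Otherwise the time is inner. If $X$ has only one colour, it consists of lane vertices, and the weights are again the indices. If $X$ has two colours, they are $c$ and $c+1$ for a unique $c\in\mathbb Z/3\mathbb Z$. The element of colour $c$ belongs to the descent. The others are lane vertices, and their second coordinate gives $j$. This proves the claim.

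It follows that, given at least two vertex-disjoint paths across a word of legal letters, their vertices have well-defined and distinct weights at each time. These weights depend only on the set of vertices used at that time, and they do not increase along the paths.

Now let $u$ be a nonempty word of legal letters, and view $R(u)$ as a digraph on $V$. We show that each strongly connected component containing a cycle contains a loop. Take a shortest cycle $x_0,\dots,x_{d-1}$ in the component, and suppose that $d\geq2$. For each $i$ modulo $d$, choose a path across $u$ from $x_i$ to $x_{i+1}$.

If the paths for $i\neq i'$ met, then $(x_i,x_{i'+1})\in R(u)$, which would give a shorter cycle. So the $d$ paths are vertex-disjoint. They begin and end in the same set $X=\{x_0,\dots,x_{d-1}\}$. With respect to $X$, the weight of $x_{i+1}$ is therefore at most that of $x_i$, for every $i$. So all these weights are equal, a contradiction.

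Finally, a walk in $R(u)$ from $v$ to $v'$ of length at least $|V|$ meets a component with a cycle. So $v$ reaches a vertex with a loop, and that vertex reaches $v'$. There are then walks from $v$ to $v'$ of every length at least $2|V|$. Hence $R(u)^{2|V|}=R(u)^{2|V|+1}$.
\end{proof}

By Proposition~\ref{pr:aperiodic}, on words of legal letters the statement ``there is a path from $v$ at time $s$ to $v'$ at time $t$'' is first-order definable for all $v,v'\in V$. Legality and quietness are conditions on single letters. A fault is described by one such path statement, or by two that meet at a home at an intermediate time. By K\"onig's lemma, a word is dead exactly when there is a time that no path from $h_0$ at time $0$ reaches. So $N$ is first-order definable, and its complement $L$ is definable in LTL.

\end{document}
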